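# ACCESSIBLE BUT UNUSED: THE SPECTRAL SHORTCUT WITH NOISY CUES, A LEARNED READOUT AND ANY HEAD RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We strengthen the spectral shortcut theorem for serial encoder–head models. The existing theorem concerns noiseless scalar cues, a fixed spectral skip connection and a replicated readout. We treat noisy cues, a shared bottleneck encoder and a head that learns every readout. When the head's effective rate $\lambda$ is large, spectral learning at matched loss is of order $1/\lambda$ exactly when the target loss exceeds the optimum of the frozen encoder. Under explicit conditions on the contextual amplitude, the classifier fails under contextual reversal at every head rate. If the context has the larger amplitude and can fit the target alone, then as $\lambda\to0$ the encoder becomes optimal for the spectral cue while the classifier stops using that cue. We determine the exponents of both effects. At equal training time the ranking of encoders reverses: of any two heads, the faster eventually gives the better encoder. Finally, a ReLU head of width $M$ and rate $\kappa$ follows these dynamics with $\lambda=\kappa M/4$ as $M\to\infty$.

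## 1 INTRODUCTION

A serial spectral–spatial classifier encodes each pixel's spectrum and passes the encoded neighbourhood to a head. If the neighbours predict the label, the head may fit the data before the encoder has learned the centre pixel's own signal. Anonymous (2027) calls this the *spectral shortcut*. Theorem 1 of that paper considers $M$ replicated contextual readouts and an initial contextual encoder weight $v_0$. At a matched margin, it bounds the spectral update by $1/(1+Mv_0^2)$ times that of a spectral-only model. It also gives conditions for failure under reversal, and shows that normalizing the readout removes the role of $M$.

The authors identify several gaps between that theorem and their experiments. Its cues are noiseless and its spectral readout is fixed. It does not explain why a slow head raises probe accuracy from 0.65 to 0.83 while reversal accuracy stays below 0.15. Nor does it explain why the fast head has the better encoder after equally many updates. We remove both assumptions and prove both effects.

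**Contributions.**

- **A sharp threshold for suppression.** The spectral update has order $1/\lambda$, has order $(\log\lambda)/\lambda$, or does not vanish, according as the target loss is above, at or below the frozen-encoder optimum (Theorem 1(a)).
- **Failure at every rate.** Reversal failure holds under conditions that involve neither width nor learning rate. A slow head makes the spectral cue fully recoverable while driving its contribution to the margin to zero (Theorem 1(b,c)).
- **The comparison point reverses the ranking.** The same two runs are ordered one way at matched loss and the other way at equal time (Theorem 2).
- **Width without replication.** The conclusions transfer to wide ReLU heads with both layers trained (Theorem 3).

**Related work.** Competition between predictive features is analysed in linearized networks by Pezeshki et al. (2021) and Hermann et al. (2024). Kirichenko et al. (2023) find empirically that an unused core feature can be recovered by retraining. The closest theory of recovery is Ye et al. (2023), who bound the long-time probing error of two-layer linear regression in terms of feature noise, with a common rate for both layers. LaBonte & Muthukumar (2026) prove that a linear shortcut suppresses an XOR signal under SGD on a ReLU network. Their signal is nonlinear and stays unlearned over their horizon, whereas ours is linear and can be learned yet unused.

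Our tools have several sources. The balance invariant is standard (Du et al., 2018). The reduction in Lemma A.1 adapts the Riccati solution of Fukumizu (1998), which Dominé et al. (2025) extend to unbalanced layers under squared loss and whitened inputs. Kunin et al. (2024) and Xu & Ziyin (2025) solve squared-loss models with layer-wise rates, and Zhang & Peyré (2026) study global convergence of two-layer linear networks. The fast-head limit is a form of lazy training (Chizat et al., 2019). The slow-head limit uses mode-by-mode growth from small initialization (Saxe et al., 2014) and is related to silent alignment (Atanasov et al., 2022; Martin et al., 2026). Our potential is modelled on the hyperbolic geometry of diagonal networks (Woodworth et al., 2020) and on comparator arguments such as that of Ji & Telgarsky (2020). Linear behaviour of ReLU-type networks on symmetric data appears in Lyu et al. (2021). What we add are the laws for reliance and recovery, and a fitting-time bound that is uniform in the rate and holds through a bottleneck.

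## 2 MODEL, CUES, AND WHAT COUNTS AS LEARNING

**Two noisy cues.** Let $Y$ be uniform on $\{-1,1\}$, let $P\ge1$, and let $e_0,\dots,e_P\in\mathbb R^S$ be orthonormal. A patch $X=[x_0,\dots,x_P]$ has a centre and $P$ neighbours:

$$x_0=Y(\alpha e_0+\xi_0),\qquad x_p=Y(\beta Z_pe_p+\xi_p)\quad(1\le p\le P).$$

Here $\alpha,\beta>0$ and $\xi_p\sim\mathcal N(0,I_S)$. Each $Z_p$ has an arbitrary law with mean one and finite variance. The label and all $Z_p,\xi_p$ are independent. Gaussian $Z_p$ gives a patch of the synthetic generator of Anonymous (2027), without the terms carrying other pixels' labels. Two-valued $Z_p$ allows context that contradicts the label on a minority of examples. Either cue may be the more predictive.

**Serial model.** The shared encoder is $W\in\mathbb R^{K\times S}$, the head is $B=[b_0,\dots,b_P]$, and the logit is $F=\sum_pb_p^\top Wx_p$. There is no skip connection. Write

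$$\Theta=W^\top B=[\theta_0,\dots,\theta_P],\qquad q=YF,\qquad \ell(q)=\log(1+e^{-q}),\qquad L(\Theta)=\mathbb E\,\ell(q).$$

Training is the gradient flow

$$\dot W=-\nabla_WL,\qquad \dot B=-\lambda\nabla_BL,\qquad B(0)=0.$$

Summing $M$ readouts with zero initial sum, each trained at rate $\kappa$, gives $\lambda=\kappa M$.

**Initialization.** The rows of $W(0)$ are orthonormal. Put $w_p=W(0)e_p$. Let $g_p$ be the squared distance from $w_p$ to the span of the other $w_i$, and let $g=\min_{0\le p\le P}g_p$. We assume $g>0$ and $|w_0|<1$. Both hold almost surely for a uniformly random orthonormal initialization with $P<K<S$. No alignment with the cues is required.

**Spectral learning.** Let $\Pi$ project onto the row space of $W$. The *accessibility* of the spectral cue is $h=|\Pi e_0|^2$, the statistic $h_u$ of Anonymous (2027). Its odds $\Omega=h/(1-h)$ are the maximum of

$$\langle\theta,e_0\rangle^2\big/\big(|\theta|^2-\langle\theta,e_0\rangle^2\big)$$

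over nonzero $\theta$ in the row space. Let $\Omega^\perp$ be the same maximum restricted to $\theta\perp e_1,\dots,e_P$. The *spectral update* is the relative gain $U=\Omega^\perp(t)/\Omega^\perp(0)-1$. Lemma A.1 shows that along the flow

$$g\,(1+U)\le\Omega\le\Omega(0)\,(1+U).\tag{1}$$

The classifier's use of the cue is measured by its *spectral margin* $m=\alpha\langle\theta_0,e_0\rangle$.

**Reversal and recovery.** Reversal replaces $\beta$ by $-\beta$. The accuracies before and after reversal are $\mathrm{Acc}_{\rm iid}$ and $\mathrm{Acc}_{\rm rev}$. A classifier *fails* if $\mathrm{Acc}_{\rm rev}<1/2$.

For recovery, freeze $W$ and give the neighbours an independent label. The Bayes head then reads only $Wx_0$ and has logit $2\alpha\langle\Pi e_0,x_0\rangle$. With $\Phi$ the standard normal distribution function, its accuracy under any context is

$$\mathrm{Rec}=\Phi(\alpha\sqrt h)\le\Phi(\alpha).$$

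**Matched fit.** Let $T_\lambda$ be the first time at which $L\le L^*$. Four reference losses appear:

- $L_{\min}$ is the minimum of $L$ over all $\Theta$.
- $L_{\rm fr}$ is the minimum over $B$ with $W$ frozen at $W(0)$.
- $L_{\rm ctx}$ is the minimum over $\Theta$ with $\theta_0=0$.
- $L_{\rm spec}$ is the minimum over $\Theta$ with $\theta_1=\dots=\theta_P=0$.

Throughout, $L_{\min}<L^*<\log2$. The constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, may depend on the data law, $W(0)$ and $L^*$, but not on $\lambda$ or $t$. The Euclidean or Frobenius norm is $|\cdot|$ and the operator norm is $\|\cdot\|$.

## 3 MAIN RESULT: SUPPRESSION, REVERSAL AND RECOVERY AT MATCHED FIT

**Theorem 1** (Learning and use of the spectral cue at matched fit)**.** *For every $\lambda>0$, $T_\lambda$ is finite. The following statements hold at time $T_\lambda$.*

**(a) Suppression.** *As $\lambda\to\infty$,*

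$$\begin{cases}\lambda U\to C_*\in(0,\infty)&\text{if }L^*>L_{\rm fr},\\ U\asymp(\log\lambda)/\lambda&\text{if }L^*=L_{\rm fr},\\ \liminf U>0&\text{if }L^*<L_{\rm fr}.\end{cases}$$

*In the first case $C_*$ is given by (13), and $\Theta$ stays within $O(1/\lambda)$ of the frozen-encoder run throughout $[0,T_\lambda]$.*

**(b) Reversal at every rate.** *Let $\pi_1,\dots,\pi_P\ge0$ and $\delta>0$ satisfy $\mathbb E\,\ell(\sum_p\pi_pZ_p)\le L^*-2\delta$. Put $N=\sum_p\pi_p$ and $J=1+\log(1/g)$, and suppose*

$$\beta^2g\ge 8N^2/\delta,\qquad \beta\ge\alpha NJ/\delta.\tag{2}$$

*Set $Q=\alpha N^2J/(\delta\beta^2g)$ and $\bar m=\alpha h(0)Q$. Then, for every $\lambda>0$,*

$$U\le Q^2/\lambda,\qquad 0<m\le\bar m,\qquad \mathrm{Acc}_{\rm rev}\le L^*/\ell(2\bar m).$$

*In particular, the classifier fails at every rate if $\ell(2\bar m)>2L^*$. If each $Z_p$ is symmetric about its mean, $\ell(2\bar m)>L^*$ suffices.*

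**(c) Recovery without use.** *Suppose only that $\beta>\alpha$ and $L^*>L_{\rm ctx}$. As $\lambda\to0$,*

$$\sqrt\lambda\,T_\lambda=\frac{\log(1/\lambda)}{2\beta}+O(1),\qquad 1-h\asymp\lambda^{\alpha/(2\beta)},\qquad m\asymp\lambda^{(\beta-\alpha)/(2\beta)}.$$

*Consequently $\mathrm{Rec}\to\Phi(\alpha)$, while $\mathrm{Acc}_{\rm rev}+\mathrm{Acc}_{\rm iid}\to1$. The amplitude threshold is sharp: if $\beta<\alpha$ and $L^*>L_{\rm spec}$, then $\theta_p\to0$ for every neighbour $p$.*

*Proof sketch.* Up to an invertible change of feature coordinates, training multiplies each cue direction by a scalar gain $a_p$, and $1+U=a_0^2$. A scalar Riccati equation determines the order of $\log a_0$ from $\lambda$ and $t$. It remains to locate the stopping time. For this we construct a potential that grows at least as fast as the loss exceeds that of a moving comparator in the encoder's row space. With a slow head, fitting occurs when the contextual gains reach order $\lambda^{-1/4}$. The spectral gain is then of order $\lambda^{-\alpha/(4\beta)}$. This dominates the noise directions, whose gain is one, but is too small to contribute to the logit. Appendix A gives the full proof.

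**What is gained, and what is assumed.** Part (a) keeps the inverse-width law and the frozen comparison of the earlier theorem, and identifies exactly when that law survives noise.

Parts (b) and (c) change its practical message. In the skip model a sufficiently slow readout restores a positive reversed margin (Anonymous, 2027, Remark A.1). Once the spectral readout must be learned, there are tasks on which no rate avoids failure. Indeed, $\pi$ and $\delta$ do not depend on $\beta$, so (2) holds for all large $\beta$ and $\bar m=O(\beta^{-2})$. At $L^*=0.30$, the bound $\bar m<0.09$ already gives failure.

For a random initialization $\mathbb Eg_p=(K-P)/(S-P)$, so the first condition in (2) asks that the contextual cue remain visible after a random projection. The constants in (2) are sufficient and have not been optimized. The exponent in (c) limits the value of slowing the head: asymptotically, reducing $1-h$ by a large factor $R$ requires dividing $\lambda$ by a factor of order $R^{2\beta/\alpha}$.

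## 4 EQUAL TRAINING TIME

In the skip model the spectral update $u$ solves $\dot u=(1+e^{q_M(u)})^{-1}$, where the margin $q_M(u)$ increases with $M$. A faster head therefore gives less spectral learning at every fixed time. The experiments of Anonymous (2027) show the opposite ordering, and so does the present model. Subscripts below indicate the head rate.

**Theorem 2** (Reversal of the ranking)**.**

**(a) Growth law.** *For all $\lambda,t>0$,*

$$\log\big(1+U_\lambda(t)\big)\asymp\min\{\lambda t^2,\ \sqrt\lambda\,t,\ t\}.$$

*Hence there is $c>0$ such that $\lambda_s\le c\min\{1,\lambda_f\}$ implies $U_{\lambda_s}(t)<U_{\lambda_f}(t)$ for every $t>0$.*

**(b) Exact long-time rate.** *For every $\lambda$, $\Theta$ converges to the unique minimizer of $L$. Evaluate $n=\alpha\,\mathbb E[-\ell'(q)]$ and $\chi=\mathbb E\,\ell''(q)$ at that minimizer. Then*

$$\lim_{t\to\infty}\frac1t\log\frac1{1-h_\lambda(t)}=\frac{4n^2}{\chi+\sqrt{\chi^2+4n^2/\lambda}}.$$

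*The limit is strictly increasing in $\lambda$. Thus for any $\lambda_f>\lambda_s$, $h_{\lambda_f}(t)>h_{\lambda_s}(t)$ for all large $t$.*

**(c) Both orderings in one pair of runs.** *Let $\beta>\alpha$ and $L^*>L_{\rm ctx}$, and fix $\lambda_f>0$. For all sufficiently small $\lambda_s$,*

$$h_{\lambda_f}(T_{\lambda_f})<h_{\lambda_s}(T_{\lambda_s})<h_{\lambda_f}(T_{\lambda_s}).$$

*The same inequalities hold for $\mathrm{Rec}$.*

So the slow head gives the better encoder at matched loss, but the fast head does better still if it is allowed the time that the slow head used.

## 5 WIDTH AND NORMALIZATION IN A RELU HEAD

Replace the linear head, acting on $z=WX$, by

$$H(z)=\nu\sum_{j=1}^Mc_j\,\mathrm{relu}\langle G_j,z\rangle,\qquad \nu\in\{1,M^{-1/2}\}.$$

Initially $c_j=0$, and the matrices $G_1,G_2,\dots$ have independent standard Gaussian entries. Train all $c_j$ and $G_j$ at rate $\kappa$. Train the encoder, now written $W^M$, at rate one from $W(0)$. The result applies to every solution of the gradient flow, with any choice of $\mathrm{relu}'(0)\in[0,1]$.

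**Theorem 3** (Width acts as a rate)**.** *Put $\lambda=\kappa M\nu^2/4$, and let $(W,B)$ be the flow of Section 2 at that rate. Fix $\lambda_0>0$ and $\Sigma<\infty$. Almost surely as $M\to\infty$, uniformly over $\lambda\ge\lambda_0$ and $0\le t\le\Sigma/\lambda$,*

$$\lambda\,|W^M(t)-W(t)|+\sup_{|z|=1}\big|H_t(z)-\langle B(t),z\rangle\big|\longrightarrow0.$$

*At fixed $\lambda$, the fitting time converges to $T_\lambda$. The quantities $h$, $U$, $\mathrm{Acc}_{\rm iid}$ and $\mathrm{Acc}_{\rm rev}$ converge to those of the linear head, both at matched fit and at each fixed $t>0$.*

*If instead $\nu=1$, $\kappa$ is fixed and $L^*>L_{\rm fr}$, then at matched fit $MU\to4C_*/\kappa$, and the accuracies differ from those of the linear head by $o(1)$.*

Thus the inverse-width law holds for distinct, trained ReLU units. Normalization gives $\lambda=\kappa/4$ and removes the dependence on width in the limit. Under the failure conditions of Theorem 1(b), the wide normalized head still fails for every fixed $\kappa$. Appendix B proves Theorem 3.

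## 6 LIMITATIONS AND CONCLUSION

**Conclusion.** With noisy cues and a learned spectral readout, the head rate controls what the encoder holds at matched fit. When the context is strong, no choice of that rate makes the fitted classifier survive reversal. The slow head's advantage in recovery also disappears once the fast head is given the same training time.

**Limitations.** As in the earlier theorem, the encoder is linear, the initial aggregate readout is zero, and training is population gradient flow. Our model replaces the skip architecture and does not contain it as a special case. The reduction needs orthonormal initial rows and isotropic Gaussian background noise. For ReLU heads, the slow-rate statements take $M\to\infty$ before $\lambda\to0$. The experiments of Anonymous (2027) use biases, nonzero initial readouts and finite samples, so our theorems establish the qualitative effects without predicting the measured values.

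## A PROOFS OF THEOREMS 1 AND 2

We prove three lemmas and then the two theorems. Put $Z_0=1$, $\mu_0=\alpha$, and $\mu_p=\beta$ for $p\ge1$. A prime on a trajectory variable denotes differentiation in $\tau=\sqrt\lambda\,t$.

**The loss.** The function $L$ is $C^2$ and Lipschitz, with a bounded, positive definite Hessian. It dominates $\mathbb E\max(-q,0)$. That function is continuous and positively homogeneous in $\Theta$, and the Gaussian noise makes it positive for $\Theta\ne0$. So $\mathcal K=\{L\le\log2\}$ is compact and convex, and $L$ is strongly convex on it. Gaussian integration by parts gives

$$-\nabla_{\theta_p}L=n_pe_p-\chi\theta_p,\qquad n_p=\mu_p\mathbb E[-\ell'(q)Z_p],\qquad \chi=\mathbb E\,\ell''(q).\tag{3}$$

On $\mathcal K$,

$$c\le n_0\le\alpha/2,\qquad c\le\chi\le1/4,\qquad |n_p-\mu_p/2|\le C|\Theta|.\tag{4}$$

The lower bounds follow from compactness. The bound $n_0\le\alpha/2$ follows from $-\ell'=1-e^{-\ell}$ and Jensen's inequality. The other two use $\ell''\le1/4$.

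**The flow.** The loss decreases, so $\Theta(t)\in\mathcal K$. Differentiation shows that $WW^\top-BB^\top/\lambda$ is constant, whence

$$WW^\top=I+BB^\top/\lambda.\tag{5}$$

Thus $|B|\le|\Theta|\le C$, and each trajectory is bounded and global. The initial point is not stationary, so uniqueness gives $\dot L<0$ at all times.

**Dual vectors.** Let $f_0,\dots,f_P$ be the basis of $\mathrm{span}(w_0,\dots,w_P)$ dual to the $w_p$. Then $|f_p|^2=1/g_p\ge1$. Moreover $W(0)^\top f_p=e_p+\psi_p$, where $\psi_p\perp e_0,\dots,e_P$ and $|\psi_p|^2=1/g_p-1$.

**Lemma A.1** (Reduction)**.** *There are invertible matrices $A(t)$ and scalars $a_p,y_p$, with $a_p(0)=1$ and $y_p(0)=0$, such that*

$$W=A\,W(0)\Big(I+\sum_p(a_p-1)e_pe_p^\top\Big),\qquad b_p=\sqrt\lambda\,y_pAw_p,\tag{6}$$

$$a_p'=n_py_p,\qquad y_p'=n_pa_p-\sqrt\lambda\,\chi y_p.\tag{7}$$

*The quantities $d_p=a_p^2-y_p^2-1$ satisfy*

$$d_p'=2\sqrt\lambda\,\chi y_p^2,\qquad (A^\top A)^{-1}=I+\sum_pd_pw_pw_p^\top.\tag{8}$$

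*We have $\|A\|\le1$ and $a_p\ge1$, and $0<y_p<a_p$ for $t>0$. The vectors $\phi_p=A^{-\top}f_p$ satisfy*

$$W^\top\phi_p=a_pe_p+\psi_p,\qquad \langle b_i,\phi_p\rangle=\sqrt\lambda\,y_p\mathbf 1\{i=p\},\qquad |\phi_p|^2=1/g_p+d_p.\tag{9}$$

*Finally, $1+U=a_0^2$ and (1) holds.*

*Proof.* By (3) and (5),

$$\dot W=\sum_pn_pb_pe_p^\top-\chi BB^\top W,\qquad \dot b_p=\lambda(n_pWe_p-\chi b_p)-\chi BB^\top b_p.\tag{10}$$

Define $A$ by $\dot A=-\chi BB^\top A$ and $A(0)=I$. Then $A^{-1}W$ and $A^{-1}b_p$ solve (10) with the last term of each equation deleted. Regard $n_p$ and $\chi$ as known functions of time along the trajectory. The remaining system is linear, and (6)–(7) give its unique solution.

The first identity in (8) follows from (7). Substituting (6) into (5) gives $A(I+\sum_pd_pw_pw_p^\top)A^\top=I$, which is the second. Since $d_p\ge0$, we get $\|A\|\le1$ and $a_p^2\ge1+y_p^2$. By continuity $a_p\ge1$.

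Whenever $y_p=0$ we have $\theta_p=0$, so $q$ is independent of $Z_p$. At such a time $n_p>0$, and hence $y_p'>0$. Therefore $y_p>0$ for all $t>0$.

Equation (9) follows from (6) and (8). By (6), the row space of $W$ is obtained from the initial one by multiplying coordinate $e_p$ by $a_p$. This multiplies $\Omega^\perp$ by exactly $a_0^2$. It multiplies $\Omega$ by at most $a_0^2$, because every $a_p\ge1$. Together with $\Omega\ge\Omega^\perp$ and $\Omega^\perp(0)=g_0/(1-g_0)\ge g$, this proves (1). □

From now on write $r_p=y_p/a_p\in[0,1)$.

**Lemma A.2** (Growth and convergence)**.** *Uniformly in $\lambda$ and $t$,*

$$r_0\asymp\min\{\tau,1,\lambda^{-1/2}\},\qquad \log a_0\asymp\min\{\lambda t^2,\sqrt\lambda\,t,t\}.$$

*For each $\lambda$, $\Theta(t)$ converges to the minimizer of $L$. In particular $T_\lambda<\infty$.*

*Proof.* From (7),

$$r_0'=n_0(1-r_0^2)-\sqrt\lambda\,\chi r_0,\qquad (\log a_0)'=n_0r_0.\tag{11}$$

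By (4), $c-C(1+\sqrt\lambda)r_0\le r_0'\le C-c\sqrt\lambda\,r_0$. Scalar comparison and $r_0<1$ give the first estimate. Integrating it gives the second.

Now fix $\lambda$. The function $|\dot B|^2$ is integrable because $L\ge0$. It is uniformly continuous because the trajectory is bounded. Hence $W\nabla_{\theta_p}L\to0$, and (5) gives $\Pi\nabla_{\theta_p}L\to0$. Since $\theta_p$ lies in the row space, the remaining component is

$$(I-\Pi)\nabla_{\theta_p}L=-n_p(I-\Pi)e_p.$$

By (9) the row space contains $e_p+\psi_p/a_p$. Therefore $|(I-\Pi)e_p|\le|\psi_p|/a_p$ and $|\Pi e_p|^2\ge g_p$.

The function $d_p$ is nondecreasing. If it is unbounded, then $a_p\to\infty$ and the remaining component tends to zero. If it is bounded, then $\int y_p^2<\infty$ by (8) and (4), so $\int|b_p|^2<\infty$. Uniform continuity gives $b_p\to0$, and thus $\theta_p\to0$. Then $\Pi\nabla_{\theta_p}L\to0$ forces $n_p\Pi e_p\to0$, so $n_p\to0$.

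In both cases $\nabla_{\theta_p}L\to0$. Strong convexity on $\mathcal K$ completes the proof. □

**Lemma A.3** (A potential for the fitting time)**.** *Fix $k_0,\dots,k_P\ge0$. Let $\bar\Theta(t)$ have columns $k_p(e_p+\psi_p/a_p)$, and define*

$$\zeta_p=\log\frac{a_p+y_p}{\sqrt{1+g_pd_p}},\qquad V=\sum_pk_p\zeta_p-\frac{|B|^2}{2\sqrt\lambda}.$$

*Then $V(0)=0$ and $V'\ge L(\Theta)-L(\bar\Theta)$. Furthermore, put $s_p=y_p/\sqrt{1+g_pd_p}$ and $R_p=(1+d_p)/(1+g_pd_p)\in[1,1/g]$. Then*

$$|b_p|^2\ge\lambda g_ps_p^2,\qquad \zeta_p\le\tfrac12\log R_p+\operatorname{arsinh}s_p,\qquad (\log R_p)'\le\tfrac12\sqrt\lambda\,s_p^2.\tag{12}$$

*Proof.* The first inequality in (12) is Cauchy–Schwarz applied to (9). The second follows from $\zeta_p=\log(\sqrt{R_p+s_p^2}+s_p)$ and $R_p\ge1$. The third follows from

$$(\log R_p)'=\frac{(1-g_p)\,d_p'}{(1+d_p)(1+g_pd_p)}\le2\sqrt\lambda\,\chi s_p^2.$$

Put $\bar b_p=k_p\phi_p/a_p$, so that $W^\top\bar B=\bar\Theta$. Equations (9) and (10) give

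$$-\langle\nabla_{b_p}L,\bar b_p\rangle=k_p\Big[n_p-\sqrt\lambda\,\chi\,r_p\big(1+|b_p|^2/\lambda\big)\Big].$$

Equations (7) and (8) give

$$\zeta_p'=n_p-\sqrt\lambda\,\chi\Big[\frac{r_p}{1+r_p}+g_ps_p^2\Big].$$

Since $g_p\le1$, we have $g_ps_p^2\le y_p^2/(1+d_p)=r_p^2/(1-r_p^2)$. Equivalently, $(1-r_p)g_ps_p^2\le r_p^2/(1+r_p)$. Hence

$$\frac{r_p}{1+r_p}+g_ps_p^2\le r_p(1+g_ps_p^2)\le r_p\big(1+|b_p|^2/\lambda\big).$$

Thus $k_p\zeta_p'\ge-\langle\nabla_{b_p}L,\bar b_p\rangle$. Also $(|B|^2/(2\sqrt\lambda))'=-\langle\nabla_BL,B\rangle$. Combining these and using convexity in $B$,

$$V'\ge\langle\nabla_BL,B-\bar B\rangle\ge L(\Theta)-L(\bar\Theta).\qquad□$$

**Proof of Theorem 1.** Finiteness of $T_\lambda$ is part of Lemma A.2.

**(a) Suppression.** Take $\lambda\ge1$. Then $I\preceq WW^\top\preceq CI$ and $|\dot W|\le C$.

*Above the threshold.* Suppose $L^*>L_{\rm fr}$. In the time $\sigma=\lambda t$ the flow is

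$$dB/d\sigma=-\nabla_BL,\qquad dW/d\sigma=-\lambda^{-1}\nabla_WL.$$

By Grönwall's inequality it stays within $O(1/\lambda)$ of the frozen flow on bounded $\sigma$-intervals. The frozen loss decreases strictly to $L_{\rm fr}$, so it crosses $L^*$ at some $\sigma_*\in(0,\infty)$. Hence $\lambda T_\lambda\to\sigma_*$, which also proves the frozen comparison.

By (6), $b_0=\sqrt\lambda\,r_0We_0$. Then (11) reads $\lambda\,d(\log a_0)/d\sigma=n_0|b_0|/|We_0|$. Therefore

$$\lambda U\longrightarrow C_*=\frac{2}{\sqrt{h(0)}}\int_0^{\sigma_*}n_0\,|b_0|\,d\sigma,\tag{13}$$

where the integral is taken along the frozen flow. It is positive because $db_0/d\sigma=\alpha w_0/2\ne0$ initially.

*An estimate for the other two cases.* Let $\Lambda(t)$ be the minimum of the loss over heads at the encoder $W(t)$. The minimizing head has norm at most $C$, and $L$ is Lipschitz, so $|\Lambda(t)-L_{\rm fr}|\le Ct$. Strong convexity and smoothness give $|\nabla_BL|^2\asymp L-\Lambda$. Since $-\dot L=|\dot W|^2+\lambda|\nabla_BL|^2$, the gap $\Gamma=L-L_{\rm fr}$ satisfies

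$$c\lambda(\Gamma-Ct)\le-\dot\Gamma\le C+C\lambda(\Gamma+Ct).$$

Here $\Gamma(0)>0$, and integration yields

$$\Gamma(0)e^{-C\lambda t}-Ct\le\Gamma(t)\le\Gamma(0)e^{-c\lambda t}+Ct.\tag{14}$$

*Below the threshold.* If $L^*<L_{\rm fr}$, the lower bound in (14) gives $T_\lambda\ge c$. Lemma A.2 then gives $U\ge c$.

*At the threshold.* If $L^*=L_{\rm fr}$, then $\Gamma(T_\lambda)=0$. The same lower bound gives $T_\lambda\ge c(\log\lambda)/\lambda$ for large $\lambda$. For the upper bound, (9) and (10) give

$$\phi_0^\top\dot W(I-\Pi)=n_0\sqrt\lambda\,y_0\,e_0^\top(I-\Pi).$$

On $1/\lambda\le t\le1$, Lemma A.2 gives $\sqrt\lambda\,y_0\ge c$ and $a_0\le C$. The latter implies $|\phi_0|\le C$ and, by (1), $1-h\ge c$. So $-\dot L\ge|\dot W|^2\ge c$ on this interval.

Take $t_1=C_1(\log\lambda)/\lambda$ with $C_1$ large. By (14), $\Gamma(t_1)=O(t_1)$, so $\Gamma$ reaches zero within a further time $O(t_1)$. Thus $T_\lambda\asymp(\log\lambda)/\lambda$, and Lemma A.2 gives $U\asymp T_\lambda$.

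**(b) Reversal at every rate.**

*The fitting time.* Apply Lemma A.3 with $k_0=0$ and $k_p=\pi_p/\beta$. The margin of $\bar\Theta$ is $\sum_p\pi_pZ_p$ plus an independent centred Gaussian of variance $|\bar\Theta|^2\le N^2/(\beta^2g)\le\delta/8$. Since $\ell''\le1/4$, this gives $L(\bar\Theta)\le L^*-\delta$. Hence $V\ge\delta\tau$ up to the fitting time.

Put $s=\max_{p\ge1}s_p$, $R=\max_{p\ge1}R_p$, $\vartheta=\delta\beta\tau/N$ and $\omega=g\beta\sqrt\lambda/N$. By (12), up to the fitting time,

$$\vartheta\le\tfrac12\log R+\operatorname{arsinh}s-\tfrac12\omega s^2.\tag{15}$$

The function $\operatorname{arsinh}s-\omega s^2/2$ is maximal where $s\sqrt{1+s^2}=1/\omega$. Its value is therefore at most $\frac12\operatorname{arsinh}(2/\omega)$. We claim that

$$\vartheta\le J\operatorname{arsinh}(2/\omega).\tag{16}$$

If $\omega\le1$, this follows from $R\le1/g$ and $\operatorname{arsinh}2>1$.

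Suppose $\omega>1$. As long as $s$ has stayed at most $4/\omega$, (12) and (2) give

$$\tfrac12\log R\le\frac{4\sqrt\lambda\,\tau}{\omega^2}=\frac{4N^2}{\delta g\beta^2\omega}\,\vartheta\le\frac\vartheta2.$$

So (15) gives $\vartheta/2\le\operatorname{arsinh}s-\omega s^2/2$. The right side is negative at $s=4/\omega$. Hence $s$, which starts at zero, cannot reach $4/\omega$ by the fitting time. The inequality therefore holds throughout, and (16) follows.

*The spectral bounds.* Let $\varphi=\alpha NJ/(\delta\beta)$, which is at most one by (2). By (16), $\alpha\tau\le\varphi\operatorname{arsinh}(2/\omega)$. Convexity of $\sinh$ on $[0,\infty)$ then gives

$$\sinh(\alpha\tau)\le2\varphi/\omega=2Q/\sqrt\lambda.$$

By (4) and (7), $a_0'\le\alpha y_0/2$ and $y_0'\le\alpha a_0/2$. So $a_0\le\cosh(\alpha\tau/2)$ and $y_0\le\sinh(\alpha\tau/2)$. It follows that $U\le\sinh^2(\alpha\tau/2)\le Q^2/\lambda$. By (6),

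$$m=\alpha\sqrt\lambda\,a_0y_0\,|Aw_0|^2.\tag{17}$$

Hence $0<m\le\frac12\alpha h(0)\sqrt\lambda\sinh(\alpha\tau)\le\bar m$.

*Reversed accuracy.* Replacing every $\xi_p$ by $-\xi_p$ shows that the reversed margin has the law of $2m-q$. Markov's inequality applied to $\ell(q)$ gives

$$\mathrm{Acc}_{\rm rev}=\Pr(q<2m)\le L^*/\ell(2\bar m).$$

If each $Z_p$ is symmetric, then $q$ has a positive density symmetric about $\mathbb Eq$. Jensen's inequality gives $\ell(\mathbb Eq)\le L^*$. So $\ell(2\bar m)>L^*$ implies $2m<\mathbb Eq$, and the accuracy is below $1/2$.

**(c) Recovery without use.** We treat both amplitude orderings together. Let $\mu=\max(\alpha,\beta)$, $\mathcal I=\{p:\mu_p=\mu\}$ and $\epsilon=\lambda^{1/4}<1$. Let $L_{\mathcal I}<L^*$ be the minimum loss with $\theta_p=0$ for $p\notin\mathcal I$.

By (3), the corresponding minimizer has columns $k_pe_p$, with $k_p=n_p/\chi$ for $p\in\mathcal I$. These coefficients are positive. Indeed, if $k_p\le0$, then $-\ell'(q)$ is nondecreasing in $Z_p$. Its covariance with $Z_p$ is then nonnegative, which gives $n_p>0$, a contradiction. Put $k_p=0$ for $p\notin\mathcal I$.

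*Initial growth.* Let $v_p=a_p+y_p\in[a_p,2a_p]$. By (4), (6) and (7),

$$\big|(\log v_p)'-\mu_p/2\big|\le C(|\Theta|+\epsilon^2),\qquad |\theta_p|\le\epsilon^2v_p\max_iv_i.\tag{18}$$

For a small constant $\eta>0$ and $\epsilon<\eta$, define $\tau_0$ by $\epsilon e^{\mu\tau_0/2}=\eta$. While $\tau\le\tau_0$ and $v_p\le2e^{\mu_p\tau/2}$ for all $p$, we have $|\Theta|+\epsilon^2\le C\epsilon^2e^{\mu\tau}$. Integrating (18) gives

$$|\log v_p-\mu_p\tau/2|\le C\eta^2,$$

with $C$ independent of $\eta$. Fix $\eta$ so small that $C\eta^2<\log2$, and that $|\Theta|\le C\eta^2$ implies $L>L^*$. By continuity these estimates hold on all of $[0,\tau_0]$, and fitting has not yet occurred. At $\tau_0$, using (6) and (8),

$$v_p\asymp\epsilon^{-\mu_p/\mu},\qquad d_p\le C,\qquad |B|^2/\sqrt\lambda\le C.\tag{19}$$

*Fitting takes a bounded further time.* Use Lemma A.3 with the coefficients $k_p$ above, and let $k=\sum_pk_p$. By (19), $V(\tau_0)\ge k\log(1/\epsilon)-C$. At every time, (12) and $\operatorname{arsinh}s\le\log(1/\epsilon)+\log(1+2\epsilon s)$ give

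$$V\le k\log\frac1\epsilon+\frac k2\log\frac1g+\sum_p\Big[k_p\log(1+2\epsilon s_p)-\frac g2(\epsilon s_p)^2\Big]\le k\log\frac1\epsilon+C.$$

So $V$ can increase by at most a constant $C_2$ after $\tau_0$.

Fix $\tau_1>2C_2/(L^*-L_{\mathcal I})$. The derivatives $(\log v_p)'$ are bounded, so the first two estimates in (19) persist on $[\tau_0,\tau_0+\tau_1]$, with new constants. In particular every $a_p$ tends to infinity uniformly there, and $L(\bar\Theta)\to L_{\mathcal I}$.

Suppose fitting had not occurred by $\tau_0+\tau_1$. For small $\epsilon$ we would have $V'\ge(L^*-L_{\mathcal I})/2$ on the whole interval, so $V$ would increase by more than $C_2$. This is impossible. Therefore

$$\sqrt\lambda\,T_\lambda=\tau_0+O(1)=\frac{\log(1/\lambda)}{2\mu}+O(1).$$

*The fitted model.* At $T_\lambda$ we have $a_p\asymp\epsilon^{-\mu_p/\mu}$ and $d_p\le C$. Hence $y_p/a_p\to1$, and $\|A^{-1}\|\le C$ by (8). By (18), $|\theta_p|\le C\epsilon^{1-\mu_p/\mu}$. This proves the claim for $\beta<\alpha$.

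For $\beta>\alpha$, (1) gives $1-h\asymp a_0^{-2}\asymp\lambda^{\alpha/(2\beta)}$. Equation (17) gives $m\asymp\epsilon^{2-2\alpha/\beta}=\lambda^{(\beta-\alpha)/(2\beta)}$.

Finally, $L=L^*<\log2$ forces $|\Theta|\ge c$. The margin $q$ has an independent Gaussian component of variance $|\Theta|^2$, so its density is at most $C$. Thus

$$\mathrm{Acc}_{\rm rev}+\mathrm{Acc}_{\rm iid}-1=\Pr(0<q<2m)\le Cm\to0.\qquad□$$

**Proof of Theorem 2.**

(a) The growth law is Lemma A.2. If $\lambda_s\le c\min\{1,\lambda_f\}$ with $c\le1$, then the minimum in the growth law at $\lambda_s$ is at most $\sqrt c$ times its value at $\lambda_f$. Taking $c$ small gives the comparison.

(b) By Lemma A.2, the coefficients in (11) converge to the positive values $n$ and $\chi$. The limiting right side $n(1-r^2)-\sqrt\lambda\chi r$ is strictly decreasing on $[0,1]$. By scalar comparison, $r_0$ converges to its zero

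$$r_\infty=\frac{2n}{\sqrt\lambda\,\chi+\sqrt{\lambda\chi^2+4n^2}}.$$

Hence $t^{-1}\log a_0^2\to2\sqrt\lambda\,nr_\infty$, which is the stated limit. By (1), $-\log(1-h)$ differs from $\log a_0^2$ by a bounded amount.

(c) By (1), $h_{\lambda_f}(T_{\lambda_f})<1$. By Theorem 1(c), $h_{\lambda_s}(T_{\lambda_s})\to1$. This gives the first inequality.

For the second, $1-h_{\lambda_s}(T_{\lambda_s})\asymp\lambda_s^{\alpha/(2\beta)}$, and $T_{\lambda_s}\ge\lambda_s^{-1/2}$ for small $\lambda_s$. By (b), $1-h_{\lambda_f}(T_{\lambda_s})$ is exponentially small in $\lambda_s^{-1/2}$, so it is eventually the smaller of the two. Recovery is strictly increasing in $h$, so it inherits both inequalities. □

## B PROOF OF THEOREM 3

Constants here may also depend on $\lambda_0$ and $\Sigma$. Use the time $\sigma=\lambda t$. Put $\gamma_j=\nu Mc_j/2$, $z=W^MX$ and $\varrho^M=-\ell'(YH(z))$. Write

$$\nabla H(z)=\frac2M\sum_j\gamma_j\,\mathrm{relu}'\langle G_j,z\rangle\,G_j,$$

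so that $H(z)=\langle\nabla H(z),z\rangle$. The flow is

$$\frac{d\gamma_j}{d\sigma}=2\,\mathbb E\big[\varrho^MY\,\mathrm{relu}\langle G_j,z\rangle\big],\qquad \frac{dG_j}{d\sigma}=\frac{8\gamma_j}{M^2\nu^2}\,\mathbb E\big[\varrho^MY\,\mathrm{relu}'\langle G_j,z\rangle\,z\big],$$

$$\lambda\frac{dW^M}{d\sigma}=\mathbb E\big[\varrho^MY\,\nabla H(z)X^\top\big].$$

**The linear flow in the same form.** Let $G_j^0=G_j(0)$, and let $\varrho=-\ell'(q)$ for the linear head. Both $\varrho$ and $|\langle G_j^0,WX\rangle|$ are functions of $YX$, which is independent of $Y$. Since $2\,\mathrm{relu}(u)=u+|u|$, we obtain

$$\frac{d}{d\sigma}\langle G_j^0,B\rangle=2\,\mathbb E\big[\varrho Y\,\mathrm{relu}\langle G_j^0,WX\rangle\big],\qquad \lambda\frac{dW}{d\sigma}=\mathbb E\big[\varrho YBX^\top\big].\tag{20}$$

**Sampling error.** Define

$$\begin{aligned}\Delta_M=M^{-1/2}&+\sup_{|z|=1}\Big\|\frac2M\sum_j\mathbf 1\{\langle G_j^0,z\rangle>0\}\,G_j^0\otimes G_j^0-I\Big\|\\&+\sup_{|z|=1}\frac1M\sum_j|G_j^0|^2\,\mathbf 1\{|\langle G_j^0,z\rangle|\le M^{-1/4}\}.\end{aligned}$$

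We use the following uniform law of large numbers: for a fixed integrable $f$, the empirical means of $f\mathbf 1_E$ converge almost surely, uniformly over all half-spaces and slabs $E$. It holds because these sets form a VC class (van der Vaart & Wellner, 1996, §§2.4 and 2.6).

By Gaussian symmetry, the matrix average in the first supremum has expectation $I$. So that supremum tends to zero. For the second, replace $M^{-1/4}$ by a fixed width, apply the uniform law, and then let the width tend to zero. Thus $\Delta_M\to0$ almost surely. Also $M^{-1}\sum_j|G_j^0|^2\le C$ for all large $M$.

**Comparison.** Let

$$D(\sigma)=\lambda|W^M-W|+\Big(\frac1M\sum_j\big(\gamma_j-\langle G_j^0,B\rangle\big)^2\Big)^{1/2},\qquad D(0)=0.$$

Work on the initial part of $[0,\Sigma]$ on which $D\le\lambda_0/2$. There $W^M$ is bounded and, by (5), has full row rank. So $z\ne0$ almost surely. Also $M^{-1}\sum_j\gamma_j^2\le C$, so $|\gamma_j|\le C\sqrt M$. Since $M^2\nu^2\ge M$, the equation for $G_j$ gives

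$$\max_j|G_j-G_j^0|\le CM^{-1/2}.$$

For large $M$, it follows that $\mathrm{relu}'\langle G_j,z\rangle=\mathbf 1\{\langle G_j^0,z\rangle>0\}$ whenever $|\langle G_j^0,z\rangle|>M^{-1/4}|z|$.

In the formula for $\nabla H$, replace the vector $G_j$ by $G_j^0$, then $\gamma_j$ by $\langle G_j^0,B\rangle$, and then the derivative of the ReLU by this indicator. Cauchy–Schwarz and the definition of $\Delta_M$ give

$$\sup_{z\ne0}|\nabla H(z)-B|\le C(D+\Delta_M).\tag{21}$$

Hence $|\varrho^M-\varrho|\le C(D+\Delta_M)|X|$.

Now subtract (20) from the ReLU flow and use $\mathbb E|X|^2<\infty$. The derivative of $\gamma_j-\langle G_j^0,B\rangle$ is at most $C(1+|G_j^0|)(D+\Delta_M)$ in absolute value. The derivative of $\lambda(W^M-W)$ has norm at most $C(D+\Delta_M)$. Therefore

$$D(\sigma)\le C\int_0^\sigma(D+\Delta_M).$$

Grönwall's inequality gives $D\le C\Delta_M$. For large $M$ this is less than $\lambda_0/2$, so the estimate holds on all of $[0,\Sigma]$. Together with (21), it proves the uniform convergence.

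**Consequences.** At fixed $\lambda$, choose $\Sigma$ beyond the times of interest. The loss curves converge uniformly to a strictly decreasing curve, so the fitting times converge. The quantities $h$ and $U$ are smooth functions of the encoder near each $W(t)$, so they converge too. The logits converge pointwise, and the limiting margin has a density because $\Theta\ne0$ for $t>0$. Hence both accuracies converge.

If $\nu=1$ and $\kappa$ is fixed, then $\lambda=\kappa M/4\to\infty$. Both models converge to the frozen flow in the time $\sigma$. When $L^*>L_{\rm fr}$, both rescaled fitting times tend to $\sigma_*$, so their accuracies have the same limits. Since $|\dot W|\le C$, the two fitted encoders differ by $o(1/\lambda)$. Smoothness of $U$ near $W(0)$ and (13) give $\lambda U\to C_*$, that is, $MU\to4C_*/\kappa$. □
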